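# Directions Needed to Partition Points by Parallel Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

How many normal directions are needed to obtain all the partitions of $N$ points in $\mathbb{R}^n$ by $k$ parallel hyperplanes? For fixed $n\ge2$ and $k\ge1$, the worst-case answer is shown to have order $N^{\min(n+k-1,\,2n-2)}$. This determines how far the ordering-based bounds of Olafsson and Abu-Mostafa and of Anthony can be improved by discarding unnecessary orderings. For independent uniform points in a convex body, the expected answer has order $N^{n+\kappa-1-1/\lfloor n/\kappa\rfloor}$, where $\kappa=\min(k,n)$. If the order of the blocks must also be reproduced, up to reversal, then every generic set needs a constant proportion of its linearly inducible orderings once $k\ge 2n-2$, and this threshold cannot be lowered.

## 1 Introduction

A family of $k$ parallel hyperplanes that avoids a finite set $X\subset\mathbb{R}^n$ divides it into at most $k+1$ non-empty blocks. These partitions underlie the classifications made by a multilevel threshold element, whose weight vector is the common normal and whose thresholds locate the planes.

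A natural way to list the partitions is to choose a supply of normals, sort $X$ along each, and try all positions for the planes. Let $D_k(X)$ be the least number of normals that produces every partition in this way. If $|X|=N$, then the number $P_k(X)$ of partitions satisfies
$$P_k(X)\le D_k(X)\sum_{l=0}^k\binom{N-1}{l}.\tag{1}$$
Several published bounds on $P_k(X)$ come from (1) with a particular supply of normals. The limit of this method is therefore set by the size of $D_k(X)$, which is the subject of this paper.

Sometimes the order of the blocks matters too. For an ordered partition $\pi=(B_0,\dots,B_l)$ of $X$ into non-empty blocks, with $1\le l\le k$, define the open convex *cone*
$$C(\pi)=\{w: w^Tx<w^Ty\text{ whenever }x\in B_{j-1},\ y\in B_j,\ 1\le j\le l\}.$$
Let $D_k^*(X)$ be the least size of a set $W$ such that $W\cup(-W)$ meets every non-empty such cone. Clearly $D_k(X)\le D^*_k(X)$, and both are non-decreasing in $k$. Also $D_k(X')\le D_k(X)$ when $X'\subseteq X$, because a partition of $X'$ by parallel planes extends to one of $X$.

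Section 3 finds the order of both quantities in the worst case, and Section 4 finds it for uniform random points in a convex body. Section 5 gives lower bounds on $D_k^*$ for every generic set. Here *generic* means that the coordinates are algebraically independent over $\mathbb{Q}$, which implies general position.

Throughout, $n\ge2$, $k\ge1$ and $d=n-1$. Unless otherwise stated, implied constants depend only on $n$, $k$ and, in Section 4, the convex body.

## 2 Previous work

The hyperplanes $(x-y)^\perp$, for distinct $x,y\in X$, divide $\mathbb{R}^n$ into *chambers*, one for each linearly inducible ordering of $X$. (See [13] for a modern account.) Write $Q(X)$ for their number. Olafsson and Abu-Mostafa [12] used one normal from each chamber. Their estimate of $Q(X)$ gives
$$D_k^*(X)\le \tfrac12Q(X)\le\sum_{i=0}^{n-1}\binom{\binom N2-1}{i}\le N^{2n-2}.\tag{2}$$
Anthony [1, Theorem 3.1] refined their bound on partitions by using Cover's exact count of orderings [5], according to which $Q(X)=\Theta(N^{2n-2})$ for generic $X$.

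Ngom *et al.* [11] used only one normal for each single-plane partition, and hence $O(N^n)$ normals [4]. Anthony showed, using the corners of a square, that their argument overlooks partitions, and he disproved their bound.

He also gave a bound that does not use (1), by counting cells in the space of weights and thresholds [1, Theorem 4.1]. It shows that the maximum of $P_k(X)$ has order $N^{n+k-1}$. Taking one weight vector from each antipodal pair of his cells gives
$$D_k^*(X)\le\sum_{i=0}^{n+k-1}\binom{Nk-1}{i}\le (Nk)^{n+k-1}.\tag{3}$$

In the other direction, points in general position have $\Omega(N^{n+k-1})$ partitions [12], so (1) gives $D_k(X)=\Omega(N^{n-1})$. I know of no better published lower bound. It leaves open the possibility that well-chosen normals could always make (1) tight to within a constant.

Several standard ideas are adapted below. Section 3 creates many small cells by perturbing concurrences, as in constructions of line arrangements with many triangles [7]. Section 4 uses the fact that a maximum-margin direction is determined by a few points [14], together with a birthday-problem argument of the kind used for a different separation question in [9]. Section 5 uses polynomial partitioning [8], rapidly increasing scales as in [3], and a facet-counting theorem [6] that Anthony has applied to specification numbers [2].

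## 3 The worst case

The smaller of (2) and (3) has the correct order.

**Theorem 3.1** *Let $q=\min(n+k-1,\,2n-2)$ and $N\ge4q$. Every set $X$ of $N$ points in $\mathbb{R}^n$ has $D_k^*(X)\le(nN)^q$, and some generic set of $N$ points has*
$$D_k(X)\ge\left(\left\lfloor \frac N{2q}\right\rfloor-1\right)^{q}.$$

**Proof:** The upper bound follows from (2) if $k\ge n-1$, and from (3) otherwise.

For the construction, put $r=\min(k,d)$ and $m=\lfloor N/(2q)\rfloor$, so that $q=d+r$. Split $\{1,\dots,d\}$ into non-empty sets $I_1,\dots,I_r$. Let $\eta\in(0,1)$ be small and $H$ large, as specified below.

For each $j$ we define a cluster $Y_j\subset\mathbb{R}^d\times\mathbb{R}$. Write $e=|I_j|$, let $c_0=0$, and let $c_1,\dots,c_e$ be the basis vectors of $\mathbb{R}^d$ indexed by $I_j$. Choose positive $\lambda_0,\dots,\lambda_e$ with sum $1$ and with $\lambda_1/\lambda_0$ irrational. The cluster consists of the points
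$$(c_i,\ jH-a/\lambda_i)\qquad(0\le i\le e,\ 1\le a\le m)$$
and
$$\Big(\sum_i\lambda_ic_i,\ jH-s-\eta\Big)\qquad(1\le s\le(e+1)m),$$
where $a$ and $s$ are integers. It lies on $e+2$ vertical lines. The clusters have $2qm\le N$ points in total.

Given $(a_0,\dots,a_e)\in\{1,\dots,m-1\}^{e+1}$, let the *upper part* of $Y_j$ consist of the points on line $i$ with $a\le a_i$, for each $i$, and the points on the last line with $s<\sum_i a_i$. The rest is the *lower part*. Each line contains points of both parts.

Consider a hyperplane with normal $(t,1)$ and threshold $\theta$, and put
$$z_i=\lambda_i(t^Tc_i+jH-\theta).$$
The upper part lies above it and the lower part below it exactly when
$$a_i<z_i<a_i+1\ \text{ for all }i,\qquad \sum_i a_i-1+\eta<\sum_i z_i<\sum_i a_i+\eta.\tag{4}$$
These inequalities hold at $z_i=a_i+\eta/(2e+2)$. Any values of the $z_i$ can be attained by choosing $\theta$ and the coordinates of $t$ in $I_j$.

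Conversely, even the weak form of (4) forces $0\le z_i-a_i\le\eta$, and hence
$$\left|t^Tc_i-\left(\frac{a_i}{\lambda_i}-\frac{a_0}{\lambda_0}\right)\right|\le\frac{\eta}{\min_h\lambda_h}\qquad(1\le i\le e).\tag{5}$$
Since $\lambda_1/\lambda_0$ is irrational, different choices of $(a_0,\dots,a_e)$ give boxes (5) with different centres. Take $\eta$ small enough that, for every $j$, these boxes are disjoint.

The sets $I_j$ are disjoint, so each of the $(m-1)^q$ ways of making a choice in every cluster is achieved by a single vector $(t,1)$, independent of $H$. For large $H$, each of these vectors puts all of $Y_j$ below all of $Y_{j+1}$. We obtain $(m-1)^q$ partitions by $r$ parallel planes, in which the $j$th plane separates the two parts of $Y_j$ and each part lies within one block.

Call $w\ne0$ *compatible* with such a partition if, for each $j$, some hyperplane with normal $w$ weakly separates the two parts of $Y_j$. Any normal producing the partition, in any order, is compatible with it.

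Suppose a compatible $w$ had last coordinate zero. The $j$th hyperplane would then contain all the lines of $Y_j$, so $w$ would vanish on $I_j$ for every $j$, which is impossible. Thus $w$ is a multiple of some $(t,1)$. On each line the upper part has the larger last coordinates, so the weak form of (4) holds, and (5) follows. Hence no vector is compatible with two of the partitions.

Compatibility is a closed condition on the points and the unit vector $w$. By compactness, the last conclusion survives a sufficiently small perturbation of the points, as does the existence of the partitions. Perturb to a generic set, and add points, keeping it generic, until there are $N$. ∎

## 4 Random points

The construction just given depends on many near-coincidences. Random points have fewer of these, and the resulting exponent depends on how evenly $n$ can be shared among the planes.

**Theorem 4.1** *Let $X$ consist of $N$ independent uniform points in a convex body $K\subset\mathbb{R}^n$ with non-empty interior. Put*
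$$\kappa=\min(k,n),\qquad p=\lfloor n/\kappa\rfloor,\qquad \gamma=n+\kappa-1-\frac1p .$$
*Then $\mathbb{E}D_k(X)$ and $\mathbb{E}D^*_k(X)$ are both $\Theta(N^\gamma)$. Moreover, for each $\varepsilon>0$ there are $c_1,c_2>0$ such that, for all large $N$, with probability at least $1-\varepsilon$,*
$$c_1N^\gamma\le D_k(X)\le D_k^*(X)\le c_2N^\gamma .$$

Some preparation is needed. A *forest* will mean a forest on points of $X$, with directed edges and no isolated vertices. The *edge vector* of $(x,y)$ is $y-x$. There are $O(N^{e+s})$ forests with $e$ edges and $s$ components.

If $X$ is generic, as random points almost surely are, then the edge vectors of a forest have algebraically independent coordinates. In particular:

**(G)** Any $n$ or fewer edge vectors of a forest are linearly independent, and no $n+1$ of them lie on an affine hyperplane.

**Lemma 4.2** *If $X$ is generic and a set $U$ of non-zero vectors meets the closure of every non-empty cone $C(\pi)$, then $D_k^*(X)\le n!\,|U|$.*

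**Proof:** Group the points of $X$ by their inner product with $u\in U$. By (G), the group sizes $s_i$ satisfy $\sum(s_i-1)\le n-1$. So at most $\prod s_i!\le n!$ chambers have $u$ in their closure. Choose a vector from each of them. This suffices, because the closure of a cone is the union of the closures of the chambers that it contains. ∎

**Proof of the upper bounds in Theorem 4.1:** By Markov's inequality it is enough to bound the expectation. For $k\ge n$ we can use (2), so assume $k<n$. Scale $K$ into the unit ball. We construct a set $U$ as in Lemma 4.2, of expected size $O(N^\gamma)$.

Let $\pi$ have a non-empty cone. Consider the differences $y-x$ with $x\in B_{j-1}$ and $y\in B_j$ for some $j$. Write the point of their convex hull nearest the origin as $\rho w$, where $\|w\|=1$ and $\rho>0$. Every such pair has $w^T(y-x)\ge\rho$, so every vector within $\rho/3$ of $w$ belongs to $C(\pi)$. Call a pair *tight* if equality holds. Then $\rho w$ is a convex combination of the tight differences.

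The tight pairs at any one cut, if there are any, form a complete bipartite graph. The graph of all tight pairs therefore has $s\le k$ components. Let $F$ be a spanning forest of it, with $e$ edges. By (G), $e\le n$.

The vector $\rho w$ is in the linear span of the edge vectors of $F$. They all have inner product $\rho$ with $w$, so $\rho w$ is in their affine hull, and is the point of that hull nearest the origin. In particular, $F$ determines $\rho$ and $w$.

For a forest on specified sample indices, the edge vectors have a bounded joint density with bounded support. If their affine hull comes within $\delta$ of the origin, then one of them is within $e\delta$ of the linear span of the others: consider a coefficient of largest absolute value in the affine combination. This event has probability
$$O(\delta^{\,n-e+1}).\tag{6}$$

Put $\delta_0=N^{-1-1/p}$. Three classes of partitions can now be dealt with.

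* For those with $\rho\ge1/N$, put a $1/(3N)$-net of the unit sphere into $U$. It has size $O(N^d)$.
* For those with $\rho<1/N$ and $(e,s)\ne(n,k)$, put $w$ into $U$. By (6), the expected number of forests involved is $O(N^{2e+s-n-1})=O(N^{n+k-2})$.
* For those with $\rho<\delta_0$ and $(e,s)=(n,k)$, again put $w$ into $U$. The expected number of forests is $O(N^{n+k}\delta_0)$.

Each contribution is $O(N^\gamma)$.

In the remaining cases, $F$ has $k$ components, with edge numbers $e_1\le\dots\le e_k$ summing to $n$. Thus $e_1\le p$. Also $\delta\le\rho<2\delta$ for one of the scales $\delta=\delta_0,2\delta_0,4\delta_0,\dots$ below $1/N$. For each scale, fix in advance a $\delta/3$-net $U_\delta$ of the sphere, of size $O(\delta^{-d})$.

Some $u\in U_\delta$ is within $\delta/3$ of $w$. It lies in $C(\pi)$, and $F$ is *flat* for $u$, meaning that $|u^Ty|\le3\delta$ for each edge vector $y$. A specified forest with $e'$ edges is flat for a specified $u$ with probability $O(\delta^{e'})$. We bound the number of net points that have to be added to $U$.

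*Case 1: $p\ge2$.* Deleting the smallest component leaves a flat forest, possibly empty, with $n-e_1$ edges and $k-1$ components. The expected number of $u\in U_\delta$ having such a forest is
$$O\big(\delta^{-d}N^{n-e_1+k-1}\delta^{n-e_1}\big)=O\big(N^{n+k-2}(N\delta)^{1-p}\big).$$
Summing this geometric series over the scales gives $O(N^\gamma)$.

*Case 2: $p=1$ and $e_2=1$.* (Note that $p=1$ implies $k\ge2$ and $e_1=1$.) Here $\gamma=n+k-2$ and $\delta_0=N^{-2}$. Deleting two single-edge components gives, in the same way,
$$O\big(\delta^{-d}N^{n+k-4}\delta^{n-2}\big)=O\big(N^\gamma/(N^2\delta)\big),$$
which also sums to $O(N^\gamma)$.

*Case 3: $p=1$ and $e_2\ge2$.* Now $2k-1\le n<2k$, so $n=2k-1$ and $\gamma=d+k-1=3d/2$. Add to $U$ the whole of $U_\delta$ for every scale $\delta\ge N^{-3/2}$. For every forest with $d$ edges and $k-1$ components, add also the two unit vectors orthogonal to its edge vectors. These additions have size $O(N^\gamma)$.

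Suppose that the closure of $C(\pi)$ has still not been met. Then $\delta<N^{-3/2}$. Put $\eta=N^{3/2}\delta$, so that $N^{-1/2}\le\eta<1$. Let $(a,b)$ be the single-edge component of $F$. Let $F'$ be the rest of $F$, with edge vectors $y_1,\dots,y_d$. Call two points *close* if their inner products with $u$ differ by at most a suitable constant times $N^{-3/2}$. We claim that, for large $N$, one of the following holds:

1. $|\det(y_1,\dots,y_d,u)|\le\eta$;
2. a vertex of $F'$ is close to a point outside its own component;
3. the point $a$ is close to a point outside $F$.

Suppose the first fails. By Cramer's rule there is $h\perp u$ with $\|h\|=O(\delta/\eta)$ such that $u+h$ is orthogonal to every $y_i$. Its normalization $v$ belongs to $U$, and $\|v-w\|=O(N^{-3/2})$. Since $v$ is not in the closure of $C(\pi)$, there are $j$, $x\in B_{j-1}$ and $y\in B_j$ with $v^T(y-x)<0$. Hence $0<w^T(y-x)=O(N^{-3/2})$.

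As $s=k$, the $j$th cut has its own component of $F$. Its vertices lie weakly between $x$ and $y$ in direction $w$, so they are close to both.

The points $x,y$ cannot both belong to this component. If it is a component of $F'$, that would give $v^T(y-x)=0$. If it is $(a,b)$, note that $v$ is orthogonal to all the other tight differences and that $v^T(\rho w)>0$, so $v^T(b-a)>0$. Thus the component is close to a point outside it, and the second or third alternative holds.

For fixed $u$, the expected number of flat forests $F'$ is $O(N^\gamma\delta^d)$. Each alternative reduces this estimate by a factor $O(\eta)$, as follows.

1. Project the $y_i$ onto $u^\perp$. Within a bounded set, the $d\times d$ matrices with $|\det|\le\eta$ have measure $O(\eta)$. Indeed, integrating over the last row gives $O(\eta/V)$, where $V$ is the volume spanned by the other rows. The function $1/V$ is integrable row by row, being a product of reciprocal distances to subspaces of codimension at least two.
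2. One further edge, and at most one further vertex, is added to the forest. The factor is $O(N\cdot N^{-3/2})=O(\eta)$.
3. There are three further vertices, joined by one flat edge and one close pair. The factor is $O(N^3\delta N^{-3/2})=O(\eta)$.

So the expected number of further points needed from $U_\delta$ is $O(N^\gamma\eta)$. Summing over $\delta<N^{-3/2}$ gives $O(N^\gamma)$. ∎

**Proof of the lower bounds in Theorem 4.1:** We use only $\kappa$ planes. Translate and scale $K$ to contain the ball of radius $5n$ about the origin, and let $\delta=N^{-1-1/p}$. Split $\{1,\dots,n\}$ into sets $I_1,\dots,I_\kappa$ of sizes $e_j\in\{p,p+1\}$. Fix $\kappa$ disjoint subsamples, each of $\lfloor N/\kappa\rfloor$ points.

For each unit vector $u$, choose unit vectors $v_1,\dots,v_n\in u^\perp$ forming a regular simplex centred at the origin. Every $t\in u^\perp$ then satisfies $\min_i t^Tv_i\le-\|t\|/n$. A *$j$-group for $u$* is a tuple of points $a$ and $b_i$ ($i\in I_j$) from the $j$th subsample such that:

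* the projections of $a$ and $b_i$ onto $u^\perp$ are within $1/(4n)$ of $0$ and $v_i$, respectively;
* $3j-2\le u^Ta\le3j-1$, and $\delta\le u^T(b_i-a)\le2\delta$ for each $i\in I_j$.

Call $u$ *good* if it has a $j$-group for every $j$.

With probability tending to $1$, every ball of radius $1/5$ in $K$ contains a point of $X$. Suppose this holds and $u$ is good. For each $j$, choose a $j$-group and place a plane with normal $u$ between its $a$ and its $b_i$, avoiding $X$. This gives blocks $B_0,\dots,B_\kappa$. The block $B_j$ contains all sample points within $1/2$ of $3ju$. Every open half of that ball contains a sample point, so $3ju\in\operatorname{conv}B_j$.

Since the points $3ju$ are collinear, any normal producing this partition produces its blocks in the given order or the reverse. Up to scaling, it is therefore $u+t$, with $t\perp u$, and puts them in the given order. For every $i$, with $a$ taken from the group containing $b_i$,
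$$0<(u+t)^T(b_i-a)\le2\delta+t^Tv_i+\frac{\|t\|}{2n}.$$
Hence $\|t\|<4n\delta$. Now fix $\Theta(\delta^{-d})$ unit vectors whose lines make pairwise angles at least $8n\delta$, and let $Z$ be the number of them that are good. We have shown that $D_k(X)\ge Z$ with probability tending to $1$.

Let $Y_j(u)$ count the $j$-groups for $u$. Its mean is
$$\mu_j=\Theta(N^{e_j+1}\delta^{e_j})=\Theta(N^{1-e_j/p})=O(1).$$
Two overlapping groups have $m\ge e_j+1$ points in total, all within $O(\delta)$ of each other in direction $u$. Such pairs contribute $O(N^m\delta^{m-1})=O(\mu_j)$ to the second moment. So $\mathbb{E}Y_j(u)^2=O(\mu_j)$, and $\Pr(Y_j(u)>0)=\Theta(\mu_j)$. By independence of the subsamples,
$$\mathbb{E}Z=\Theta\Big(\delta^{-d}\prod_j\mu_j\Big)=\Theta(N^{n+\kappa}\delta)=\Theta(N^\gamma).$$

Next suppose the lines of $u$ and $u'$ make an angle of at least $1/N$. Consider a $j$-group for each, sharing $s\ge1$ points. Given one shared point, each other shared point lies in the intersection of two slabs, which has probability $O(N\delta^2)$. Each unshared point lies in one slab, which has probability $O(\delta)$. The expected number of such pairs of groups is
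$$O\big(N^{2e_j+2-s}(N\delta^2)^{s-1}\delta^{2(e_j+1-s)}\big)=O(\mu_j^2).$$
Disjoint groups contribute at most $\mu_j^2$. So $u$ and $u'$ are both good with probability $O(\prod_j\mu_j^2)$.

For each $u$, only $O((N\delta)^{-d})=O(N^d)=O(N^\gamma)$ of the chosen vectors make a smaller angle with it. It follows that $\mathbb{E}Z^2=O(N^{2\gamma})$. By the Paley–Zygmund inequality, $D_k(X)=\Omega(N^\gamma)$ with probability bounded away from zero. This proves the bound on the expectation.

Finally, apply this conclusion to $L$ disjoint subsamples of size $\lfloor N/L\rfloor$ and use the monotonicity of $D_k$. For a sufficiently large constant $L$, the probability that all of them fail is below $\varepsilon/2$. ∎

## 5 Bounds for every generic set

The lower bounds in this section concern $D_k^*$, so the order of the blocks is retained. The first shows that, from two planes onwards, the counting bound $N^{n-1}$ is too small by a power of $N$ for every generic set.

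Two published results are used.

* (Guth and Katz [8].) For finite $W\subset\mathbb{R}^d$ and an integer $g\ge1$, there is a non-zero polynomial of degree at most $g$ such that each component of the complement of its zero set contains $O(|W|/g^d)$ points of $W$.
* (Milnor [10].) The zero set in $\mathbb{R}^i$ of a polynomial of degree at most $g$ has at most $g(2g-1)^{i-1}$ components.

**Theorem 5.1** *For $k\ge2$, every generic set $X$ of $N$ points in $\mathbb{R}^n$ has $D_k^*(X)=\Omega(N^{n-1+1/n})$, with a constant depending only on $n$.*

**Proof:** We may take $k=2$ and $N$ large. Let $W$ attain $D_2^*(X)$. The cones are open, so we may assume that its members have the form $(t,1)$, and regard $W$ as a subset of $\mathbb{R}^d$.

The *slice* of a cone $C$ is $\{t:(t,1)\in C\}$. If the slice is bounded and non-empty, then $C$ contains no vector with last coordinate zero, and so, by convexity, none with negative last coordinate. Every bounded non-empty slice therefore meets $W$.

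For $x\in X$ put $f_x(t)=(t,1)^Tx$. The graphs of these functions form a simple arrangement in $\mathbb{R}^d\times\mathbb{R}$, with $\binom Nn$ vertices and $O(N^{n-1})$ unbounded cells. Each bounded cell projects onto the slice of a single-plane partition $(A,B)$, where $A$ indexes the graphs below the cell.

Choose a linear function $\phi$ of $t$ that is non-constant on every line of the arrangement. At a vertex $v$, the $n$ graphs through $v$ bound exactly one orthant on which $v$ minimizes $\phi$. Let $L_v^+$ be the cell at $v$ in that orthant, and $L_v^-$ the cell at $v$ in the opposite one. Each of the maps $v\mapsto L_v^\pm$ is injective.

Take a Guth–Katz polynomial for $W$ of degree at most $g\le N$, with zero set $Z$. By translating it and $W$ together very slightly, we may assume that no vertex lies on $Z\times\mathbb{R}$. Call a cell *bad* if it is unbounded or its closure meets $Z\times\mathbb{R}$.

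For a bounded bad cell, take a face of least dimension $i\ge1$ that meets $Z\times\mathbb{R}$. The boundary of this face avoids $Z\times\mathbb{R}$. So its relative interior contains a whole component of the intersection of $Z\times\mathbb{R}$ with an $i$-flat of the arrangement. There are $O(N^{n-i})$ such flats, each giving $O(g^i)$ components, and each face belongs to at most $2^n$ cells. Hence there are $O(gN^{n-1})$ bad cells.

Take $g=\lfloor cN\rfloor$ for a small constant $c>0$. Then at least half the vertices are *good*, meaning that neither $L_v^+$ nor $L_v^-$ is bad. For a good vertex, write $t_v$ and $\sigma_v^\pm$ for the projections of $v$ and $L_v^\pm$. They all lie in one component of $\mathbb{R}^d\setminus Z$.

Fix a component $\Delta$ that arises in this way, and let $T=|W\cap\Delta|\ge1$. We show that it accounts for $O(T^n)$ good vertices. For such a vertex $v$, let $S_v\subset X$ index the $n$ graphs through it, and let $(A_v,B_v)$ be the partition of $L_v^+$. The set $S_v$ meets both blocks, since otherwise the orthant would contain a vertical ray, along which $\phi$ is constant.

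A *pair of $v$* is a pair $(a,b)$ with $a\in S_v\cap A_v$ and $b\in S_v\cap B_v$. For such a pair, $f_a<f_b$ on $\sigma_v^+$ and $f_a>f_b$ on $\sigma_v^-$. The *trace* of any pair $(a,b)$ of distinct points is
$$\{t\in W\cap\Delta:f_a(t)<f_b(t)\}.$$
Traces are cut out by half-spaces, so there are $O(T^d)$ of them [4].

We claim that if $(a',b')$ has the same trace as a pair $(a,b)$ of $v$, then $a',b'\in S_v$. Otherwise, (G) gives $f_{a'}(t_v)\ne f_{b'}(t_v)$. Some single-plane partition with normal $(t_v,1)$ then separates $a'$ from $b'$. Its slice $\tau$ is a neighbourhood of $t_v$, so it meets both $\sigma_v^+$ and $\sigma_v^-$. Each of $\tau\cap\sigma_v^\pm$ is the bounded slice of a partition by at most two planes, and so contains a point of $W\cap\Delta$. The trace of $(a,b)$ contains exactly one of these two points, whereas that of $(a',b')$ contains both or neither. This proves the claim.

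Let $Y$ be the union of the sets $S_v$ for the good vertices in $\Delta$. Every point of $Y$ belongs to a pair of such a vertex, and the claim shows that each trace accounts for at most $n$ points. Thus $|Y|=O(T^d)$.

The set $A_v\cap Y$ determines $v$. Indeed, it specifies a cell in the arrangement of the graphs indexed by $Y$, and $v$ is the unique minimum of $\phi$ on the closure of that cell. Also, $A_v\cap Y$ is an initial segment of $Y$ sorted by $f_x(t)$, for any $t\in W\cap\sigma_v^+$. So $\Delta$ accounts for at most $T|Y|=O(T^n)$ good vertices.

Summing over the components gives
$$\tfrac12\binom Nn=O\Big(|W|\,\big(|W|/N^d\big)^{n-1}\Big),$$
and the result follows. ∎

With more planes, a constant proportion of all the orderings becomes indispensable. We use a theorem of Fukuda, Tamura and Tokuyama [6]: for hyperplanes through the origin of $\mathbb{R}^n$, $n\ge2$, whose normals span the space, the average number of facets of a chamber is at most $2n-2$.

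**Theorem 5.2** *If $X$ affinely spans $\mathbb{R}^n$ and $k\ge2n-2$, then*
$$D_k^*(X)\ge\left(1-\frac{n-2}{k-n+1}\right)\frac{Q(X)}2\ge\frac{Q(X)}{2n-2}.$$
*In particular, for such $k$, $D_k^*(X)=\Theta(N^{2n-2})$ for generic $X$.*

**Proof:** Each chamber is pointed, so it has at least $n$ facets. If $b$ chambers have more than $k$ facets, then
$$nQ(X)+(k+1-n)b\le(2n-2)Q(X).$$

Consider any of the other $Q(X)-b$ chambers. It is defined by the inequalities between consecutive points in its ordering, and each facet comes from one of these. Cut the ordering at one such place for each facet. The resulting partition uses at most $k$ planes. Its cone contains the chamber and satisfies all the facet inequalities, so it equals the chamber. Hence $W\cup(-W)$ must meet each of these chambers, and $D_k^*(X)\ge(Q(X)-b)/2$. ∎

The next example shows that neither $2$ in Theorem 5.1 nor $2n-2$ in Theorem 5.2 can be replaced by a smaller number of planes.

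**Theorem 5.3** *For each $N\ge n$ there is a generic set $X$ of $N$ points in $\mathbb{R}^n$ such that, for every fixed $k$,*
$$D_k^*(X)=O\big(N^{n-1+\lfloor k/2\rfloor}\big).$$

**Proof:** Take generic $y_1,\dots,y_N$ in the unit ball, and put $x_i=R^iy_i$ for a large integer $R$. These points are generic. Let $V$ consist of the $2\binom N{n-1}$ unit vectors orthogonal to $n-1$ of the $y_i$. For $v\in V$, let $J=J(v)$ be the set of those $n-1$ indices.

Call an ordering *$v$-admissible* if, for every $i\notin J$, the point $x_i$ follows all of $x_1,\dots,x_{i-1}$ when $v^Ty_i>0$, and precedes them all when $v^Ty_i<0$. We first show that, for large $R$, an ordering is linearly inducible if and only if it is $v$-admissible for some $v\in V$. As there are finitely many orderings, they may be considered one at a time.

Suppose an ordering is induced by unit vectors $w_R$ for arbitrarily large $R$, and pass to a limit $w$. Consider the pointed cone of vectors $z$ such that each $z^Ty_i$ is zero or has the same sign as $w^Ty_i$. It has an extreme ray, spanned by some $v\in V$. For $i\notin J(v)$, the number $w^Ty_i$ is non-zero and has the sign of $v^Ty_i$. So $w_R^Tx_i$ eventually has that sign and exceeds all the earlier values in magnitude. The ordering is therefore $v$-admissible.

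Conversely, take a $v$-admissible ordering. We choose disjoint closed intervals $I_i\subseteq[-2R^i,2R^i]$, for $i=1,2,\dots,N$ in turn, placed on the line according to this ordering. For $i\notin J$, take the interval with endpoints $\frac12R^iv^Ty_i$ and $2R^iv^Ty_i$. For large $R$ it lies beyond all the earlier intervals, on the correct side. For $i\in J$, take a single point $s_i$ in the required position, with $|s_i|\le3R^{i-1}$. The $y_i$ with $i\in J$ are independent, so some $w$ within $O(1/R)$ of $v$ has $w^Tx_i=s_i$ for all $i\in J$. (Here the constant depends on the $y_i$.) For large $R$ we then have $w^Tx_i\in I_i$ for every $i$, as required.

Now fix $v$. The $M=N-n+1$ points with indices outside $J$, which we call *fixed*, have the same relative order in all $v$-admissible orderings. For $j\in J$, define the *position* of $x_j$ to be the number of fixed points preceding it. The only further requirement for admissibility is that this position belong to an interval of integers $G_j$, depending only on $v$ and $j$.

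Suppose $(B_0,\dots,B_l)$, with $l\le k$, is obtained by cutting a $v$-admissible ordering. Let $g_r$ be the number of fixed points in $B_0\cup\dots\cup B_{r-1}$, so that $g_0=0$ and $g_{l+1}=M$. If $j\in J$ and $x_j\in B_r$, then its position lies in $G_j\cap[g_r,g_{r+1}]$.

Let $r'$ be whichever of $r,r+1$ is even, and move $x_j$ to the position in $G_j$ nearest to $g_{r'}$. It stays within $[g_r,g_{r+1}]$. Arrange points that share a position by block number, and then by index. The new ordering is $v$-admissible, and it can still be cut into $(B_0,\dots,B_l)$.

This ordering is determined by $v$, by $l$, by the block numbers of the $n-1$ points indexed by $J$, and by $g_2,g_4,\dots,g_{2\lfloor l/2\rfloor}$. Only $O(N^{n-1+\lfloor k/2\rfloor})$ orderings arise, and one normal for each suffices. ∎

## 6 Discussion and conclusions

By Theorem 3.1, for fixed $n$ and $k$, the best bound that (1) can give for all $N$-point sets has order
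$$N^{\min(n+2k-1,\ 2n+k-2)}.$$
For $k\ge n-1$ this is the order of Anthony's Theorem 3.1, so discarding orderings can improve that theorem only by a constant factor. For $k\le n-1$ it exceeds the true maximum number of partitions by a factor of order $N^k$. In that range there are sets for which a constant proportion of all the partitions need pairwise different normals. In particular, the $O(N^n)$ normals of Ngom *et al.* cannot suffice for all sets when $n\ge3$ and $k\ge2$, however they are chosen.

Olafsson and Abu-Mostafa suggested that the coefficient of $n$ in the exponent approaches $2$ when $n$ and $k$ grow logarithmically in $N$. Anthony's Theorem 4.1 rules this out for partitions. It does hold for directions when $k\ge n-1$. If $n\to\infty$ with $n=N^{o(1)}$, then Theorem 3.1 above shows that the maximum of $D_k(X)$ is $N^{(2+o(1))n}$.

For fixed $n$, the least number of planes at which $D_k^*$ reaches the order $N^{2n-2}$ of Cover's count is

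* $n-1$, for the worst sets;
* $n$, for uniform random points in a convex body;
* $2n-2$, if it is to do so for all generic sets.

Two questions are left open. For $2\le k\le2n-3$, the minimum of $D_k^*(X)$ over generic sets has only been placed between the orders $N^{n-1+1/n}$ and $N^{n-1+\lfloor k/2\rfloor}$. It also remains to decide whether the lower bounds of Section 5 hold, up to constants, for $D_k$.

## References

[1] M. Anthony. Partitioning points by parallel planes. CDAM Research Report LSE-CDAM-2002-10, 2002.

[2] M. Anthony. Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477, 2026.

[3] B. Bukh, J. Matoušek and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, 182, 2011: 199–228.

[4] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 1965: 326–334.

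[5] T. M. Cover. The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics*, 15(2), 1967: 434–439.

[6] K. Fukuda, A. Tamura and T. Tokuyama. A theorem on the average number of subfaces in arrangements and oriented matroids. *Geometriae Dedicata*, 47, 1993: 129–142.

[7] Z. Füredi and I. Palásti. Arrangements of lines with a large number of triangles. *Proceedings of the American Mathematical Society*, 92, 1984: 561–566.

[8] L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Annals of Mathematics*, 181, 2015: 155–190.

[9] S. Har-Peled and M. Jones. On separating points by lines. arXiv:1706.02004, 2017.

[10] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15, 1964: 275–280.

[11] A. Ngom, I. Stojmenović and J. Žunić. On the number of multilinear partitions and the computing capacity of multiple-valued multiple-threshold perceptrons. In *Twenty-Ninth IEEE International Symposium on Multiple-Valued Logic*, IEEE Press, 1999.

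[12] S. Olafsson and Y. S. Abu-Mostafa. The capacity of multilevel threshold functions. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 10(2), 1988: 277–281.

[13] A. Padrol and E. Philippe. Sweeps, polytopes, oriented matroids, and allowable graphs of permutations. arXiv:2102.06134, 2021.

[14] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
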